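# Trading Capacity for Cost on the Line: A Tight Bayesian Bound for Order-Preserving Mechanisms in the $m$-Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the Extended Ranking Mechanisms (ERMs) of Auricchio, Zhang, and Zhang can be improved by *order-preserving* mechanisms, which serve the agents from left to right. We consider the Social Cost of the $m$-Capacitated Facility Location Problem on the line as the number of agents goes to infinity. The agents are i.i.d. according to a known prior with a finite mean and a positive density on an interval. The mechanism may use capacities $1+\alpha$ times those of the optimum.

For every $\alpha>0$, every such prior, every $m$, and arbitrary capacities, we construct a deterministic, anonymous, truthful mechanism that assigns each agent to a closest facility and has limit Bayesian approximation ratio at most $1+1/\alpha$. For every $m\ge2$, no order-preserving mechanism has a better guarantee over all priors and capacities, even if it is randomized and only Bayesian truthful. In contrast, ERMs have no finite guarantee for any $\alpha$, already for $m=2$.

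Without augmentation, we characterize the lowest limit cost of closest-facility mechanisms on each instance and attain it truthfully. For two equal facilities with no spare capacity, a single mechanism attains it for all priors.

## 1. Introduction

Mechanism Design without money asks how well a social objective can be optimized when the data come from agents who may lie. In the $m$-Capacitated Facility Location Problem ($m$-CFLP), agents report positions on a line. A mechanism then places $m$ facilities and assigns the agents to them without exceeding any capacity (Aziz et al., 2020). Capacities make truthfulness hard to obtain, since an agent who is turned away from a nearby facility has a reason to misreport.

Auricchio, Zhang, and Zhang (2023) studied the problem for a large population drawn from a known prior. Their Extended Ranking Mechanisms (ERMs) put the facilities at fixed percentiles of the reports and send every agent to a closest one. They computed the limit ratio between the expected cost of an ERM and the expected optimal cost, and studied how to tune the percentiles to the prior.

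Their analysis also exposes an obstacle. Each facility of an ERM must be able to hold all the agents between its two neighbours. Spreading the facilities over the whole population therefore takes a total capacity of about twice the number of agents. With no spare capacity, all facilities sit at one point. This raises two questions. How much extra capacity does it really take to send everybody to a closest facility truthfully? What cost can be guaranteed with a given amount?

### 1.1 Our Contribution and Structure of the Paper

All our results concern the Social Cost on the line. The prior satisfies the assumptions of Section 2, and the number of agents goes to infinity while everything else is fixed. A mechanism is *$\alpha$-augmented* if its capacities are $1+\alpha$ times those of the optimum to which it is compared.

In Section 3, we define the Reflected Ranking Mechanisms (RRMs), a tunable version of the Propagating Median Mechanism of Auricchio, Wang, and Zhang (2024).

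In Section 4, we show that on every instance a tuned RRM has the lowest limit cost among all closest-facility mechanisms, truthful or not. For two equal facilities with no spare capacity, we attain this cost without knowing the prior.

Section 5 contains our main result. The table gives the worst case, over priors and capacities, of the best limit ratio in each class.

| Class of $\alpha$-augmented mechanisms | Guarantee |
|---|---|
| ERMs, $m=2$, any $\alpha\ge0$ | unbounded |
| ERMs, $m\ge3$ equal capacities, $\alpha<1-2/m$ | unbounded |
| RRMs, any $m\ge2$, $\alpha>0$ | exactly $1+1/\alpha$ |
| Order-preserving and Bayesian truthful, possibly randomized, any $m\ge2$, $\alpha>0$ | exactly $1+1/\alpha$ |

The main difficulty is the upper bound. Moving a facility to relieve it shifts both of its boundaries, which may overload its neighbours and start a cascade. We control this with a combinatorial lemma that loses nothing in the constant.

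The order-preserving class contains the ERMs, the Ranking and Extended Endpoint Mechanisms, and the Propagating Median Mechanism. Our lower bound does not cover mechanisms that ration by identity, such as Serial Dictatorship.

### 1.2 Related Work

Procaccia and Tennenholtz (2013) initiated approximate mechanism design for facility location. Aziz et al. (2020) introduced the capacitated model used here. Their Extended Endpoint Mechanism already reflects one facility across a report to obtain the other. Walsh (2022) proved further characterizations and impossibility results.

Auricchio, Wang, and Zhang (2024) iterated the reflection for $m$ equal facilities with no spare capacity. They showed that the best worst-case ratio of anonymous deterministic truthful mechanisms is linear in the number of agents in that setting. Section 3 adapts their mechanism, and the instance in Theorem 5 is a Bayesian form of the two-cluster instances used by them and by Walsh. Our contribution is to determine what such mechanisms achieve when tuned to a prior.

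The Bayesian framework and the Wasserstein description of the optimum are due to Auricchio, Zhang, and Zhang (2023). Auricchio and Zhang (2024) treat the different case in which the capacity cannot serve everybody.

Capacity augmentation for truthful assignment was introduced by Caragiannis et al. (2016). When capacities are multiplied by an integer $g\ge3$, they prove that Serial Dictatorship has ratio $g/(g-2)$. For $g=2$ its ratio is logarithmic. In this notation, our bound is $g/(g-1)$ for every real $g>1$. The settings differ: their result holds in the worst case, in any metric space, for given facility positions, whereas we use the line, the prior, and the freedom to place the facilities.

Closest-assignment constraints are a classical modelling tool in location science (Gerrard & Church, 1996). Demirci and Li (2016) approximate capacitated $k$-median with a $1+\epsilon$ capacity violation, but require neither closest assignments nor truthfulness. We know of no earlier tight trade-off between capacity and cost for closest assignments in the $m$-CFLP.

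## 2. Preliminaries

**The $m$-Capacitated Facility Location Problem.** There are $n$ agents on the line. Write $\langle t\rangle=\lfloor t(n-1)\rfloor+1$. This function is non-decreasing and satisfies
$$\langle 1\rangle=n,\qquad \langle s+t\rangle\le\langle s\rangle+\langle t\rangle. \tag{1}$$
A percentage capacity vector (p.c.v.) is a vector $\vec q\in(0,\infty)^m$ with $\sum_jq_j\ge1$. Facility $j$ can serve $\langle q_j\rangle$ agents. An outcome places the facilities, possibly several at one point, and assigns the agents within these capacities. An agent's cost is her distance from her facility. The Social Cost $SC$ is the average of these costs.

An outcome is *closest-facility* if every agent is assigned to a facility at minimum distance from her report. It is *order-preserving* if, whenever $x_i<x_l$, the facility of agent $i$ is not to the right of the facility of agent $l$. Every closest-facility outcome is order-preserving.

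**Bayesian Mechanism Design.** A mechanism $f$ is a measurable map from reports to outcomes, one for each $n$. It may depend on $\vec q$ and on the prior. It is closest-facility, or order-preserving, if all its outcomes are. It is *anonymous* if permuting the reports preserves the facility positions and permutes the costs. It is *truthful* if no agent can lower her cost by misreporting, whatever the others report.

The positions $X_1,\dots,X_n$ are i.i.d. with law $\mu$. A possibly randomized mechanism is *Bayesian truthful* if no agent, at any position, can lower her expected cost by misreporting when the others are truthful.

An $\alpha$-augmented mechanism uses the p.c.v. $(1+\alpha)\vec q$. Its Bayesian approximation ratio is
$$B^{(n)}(f)=\frac{\mathbb E[SC_f]}{\mathbb E[SC_{opt}]},$$
where the optimum uses $\vec q$.

**Basic Assumptions.** The prior $\mu$ has a finite first moment, its support is an interval, and it has a density that is positive in the interior of that interval. We write $F_\mu$ for its c.d.f. The priors in our lower bounds are Gaussian mixtures, so they also meet the differentiability assumption of Auricchio, Zhang, and Zhang (2023).

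**Basic Notions on Optimal Transport.** Let $W_1$ be the Wasserstein distance and $\mu_n$ the empirical measure of the agents. We use three standard facts (see Bobkov & Ledoux, 2019).

- **(F1)** $W_1(\mu,\nu)=\int|F_\mu-F_\nu|\,dx$, and the left-to-right coupling is optimal. Moreover, $|\int\psi\,d\mu-\int\psi\,d\nu|\le W_1(\mu,\nu)$ for every 1-Lipschitz $\psi$.
- **(F2)** Almost surely $\mu_n\to\mu$ weakly, and $\mathbb E[W_1(\mu_n,\mu)]\to0$.
- **(F3)** If $r_n/n\to t\in(0,1)$, the $r_n$-th order statistic converges to $F_\mu^{-1}(t)$ almost surely. It also converges in $L^1$, since its absolute value is at most a constant times $\frac1n\sum_i|X_i|$.

Call a probability measure $\nu=\sum_j\nu_j\delta_{p_j}$ *admissible* if $\nu_j\le q_j$ for all $j\in[m]$, and set
$$\mathcal W(\mu,\vec q)=\inf\{W_1(\mu,\nu):\nu\text{ admissible}\}.$$
This value is positive because $\mu$ has no atoms.

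**Stable Placements.** Let $Y=\{y_1<\dots<y_k\}$. Its *boundaries* are $\zeta_i=(y_i+y_{i+1})/2$, with $\zeta_0=-\infty$ and $\zeta_k=+\infty$. Its *cells* are $V_i=(\zeta_{i-1},\zeta_i]\cap\mathbb R$, and its *cost* is $\int d(x,Y)\,d\mu$.

We call $Y$ *stable* for $(\mu,\vec q)$ if there is a partition $P_1,\dots,P_k$ of $[m]$ such that
$$0<\mu(V_i)\le\sum_{j\in P_i}q_j\qquad\text{for all } i. \tag{2}$$
The positivity requirement is harmless. We can delete the points whose cells are $\mu$-null and give their facilities to another point. This changes neither the cost nor the masses of the other cells. We denote by $\mathcal V(\mu,\vec q)$ the infimum cost of a stable set.

**The Extended Ranking Mechanisms.** An ERM fixes percentiles $v_1<\dots<v_k$ and the facilities to be placed at each of them. It puts these facilities at the $\langle v_i\rangle$-th smallest report and assigns every agent to a closest facility. It is *feasible* if this never causes an overload.

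All the agents ranked strictly between two percentiles may report the same position. Hence, with $v_0=0$ and $v_{k+1}=1$, feasibility requires
$$\text{total percentage capacity at } v_i\ \ge\ v_{i+1}-v_{i-1}. \tag{3}$$
Summing over $i$ shows that $v_k-v_1$ is at most the total percentage capacity minus one (Auricchio, Zhang, & Zhang, 2023, Section 3).

## 3. The Reflected Ranking Mechanisms

An ERM fixes the ranks of the facilities, so it cannot control their loads. An RRM fixes the ranks of the boundaries, together with the rank of one facility.

**Mechanism 1 (Reflected Ranking Mechanism).** The parameters are:

- a partition $P_1,\dots,P_k$ of $[m]$;
- numbers $0=\beta_0<\dots<\beta_k=1$ with $\beta_i-\beta_{i-1}\le\sum_{j\in P_i}q_j$;
- an index $r\in[k]$ and a percentile $v\in(\beta_{r-1},\beta_r)$.

Set $N_0=0$, $N_i=\langle\beta_i\rangle$ for $i\ge1$, and $t=\langle v\rangle$. For large $n$ we have $N_0<\dots<N_k$ and $N_{r-1}<t\le N_r$. For the finitely many other $n$, place all facilities at the median report. Otherwise, proceed as follows.

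1. Sort the reports as $x_1\le\dots\le x_n$, breaking ties by index. Block $i$ consists of the ranks $N_{i-1}+1,\dots,N_i$.
2. Set $y_r=x_t$ and
$$y_{i+1}=x_{N_i}+|x_{N_i}-y_i|\quad(r\le i<k),\qquad y_i=x_{N_i+1}-|x_{N_i+1}-y_{i+1}|\quad(1\le i<r).$$
3. Place the facilities of $P_i$ at $y_i$ and assign block $i$ to them.

**Theorem 1.** *Every RRM respects the capacities and is closest-facility, anonymous, and truthful.*

*Proof.* These properties are clear when all facilities are at the median, so consider the main routine. By (1), block $i$ has at most $\langle\beta_i-\beta_{i-1}\rangle\le\sum_{j\in P_i}\langle q_j\rangle$ agents.

For each $i<k$, either $y_i=y_{i+1}$, or $y_i<y_{i+1}$ and their midpoint is $x_{N_i}$ or $x_{N_i+1}$. Thus the agents of blocks $1,\dots,i$ weakly prefer $y_i$ to $y_{i+1}$, and all the others weakly prefer $y_{i+1}$ to $y_i$. Chaining these comparisons shows that the mechanism is closest-facility. Anonymity follows, since the positions depend only on the sorted reports.

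For truthfulness, fix an agent. Let $z_1\le\dots\le z_{n-1}$ be the other reports, with $z_0=-\infty$ and $z_n=+\infty$. Her report puts her in some block $i$.

- If $i>r$, then $y_i$ is computed from $z_t,z_{N_r},\dots,z_{N_{i-1}}$.
- If $i<r$, then $y_i$ is computed from $z_{t-1},z_{N_{r-1}},\dots,z_{N_i}$.
- If $i=r$, then $y_r$ is the point of $S_r:=[z_{t-1},z_t]$ closest to her report.

In the first two cases, $y_i$ does not otherwise depend on her report, and we let $S_i$ be the singleton given by the recursion. Every report therefore leads to a position in $S=\bigcup_iS_i$.

By the recursion, for each $i<k$, either $S_i=S_{i+1}$, or $\max S_i\le\min S_{i+1}$ and these two points have midpoint $z_{N_i}$. Hence $d(x,S_i)\le d(x,S_{i+1})$ for $x\le z_{N_i}$, and the reverse inequality holds for $x\ge z_{N_i}$.

If she reports her true position $x$ and falls in block $i$, then $z_{N_{i-1}}\le x\le z_{N_i}$. Her cost is then $d(x,S_i)=d(x,S)$, which no report can improve. ∎

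## 4. The Bayesian Analysis of Closest-Facility Mechanisms

### 4.1 The Lowest Limit Cost

We begin with a compactness statement.

**Lemma 1.** *Let $\gamma_n=\sum_{j\in[m]}\gamma_{n,j}$ be probability measures converging weakly to $\mu$, where the $\gamma_{n,j}$ are non-negative and $\limsup_n\gamma_{n,j}(\mathbb R)\le q_j$. Given points $y_{n,j}$, set*
$$L=\liminf_n\sum_j\int|x-y_{n,j}|\,d\gamma_{n,j}.$$
*Then $L\ge\mathcal W(\mu,\vec q)$.*

*Suppose also that $L<\infty$ and that each $\gamma_{n,j}$ is concentrated on the points for which $y_{n,j}$ is closest among $y_{n,1},\dots,y_{n,m}$. Then some stable set has cost at most $L$.*

*Proof.* Assume $L<\infty$. By tightness, we can pass to a subsequence along which the sum tends to $L$, each $\gamma_{n,j}$ converges weakly to some $\lambda_j$, and each $y_{n,j}$ converges to some $y_j\in[-\infty,\infty]$. Then $\sum_j\lambda_j=\mu$ and $\lambda_j(\mathbb R)\le q_j$.

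If $y_j$ is infinite, then $\lambda_j=0$, since otherwise the sum would diverge. Let $J$ be the set of the other indices. By lower semicontinuity, $\sum_{j\in J}\int|x-y_j|\,d\lambda_j\le L$, which proves the first claim.

For the second claim, let $j,l\in J$. Any $x$ with $|x-y_l|<|x-y_j|$ has an open neighbourhood that is $\gamma_{n,j}$-null for all large $n$, and hence $\lambda_j$-null. So $\lambda_j$ is concentrated on the closure of the cell of $y_j$ in $Y=\{y_l:l\in J\}$. As $\mu$ has no atoms, its restriction to the cell of $y\in Y$ is $\sum_{j:y_j=y}\lambda_j$. After deleting null cells, $Y$ is stable and costs at most $L$. ∎

The next lemma is the first step of Theorem 3 of Auricchio, Zhang, and Zhang (2023). We include a proof that covers the rounding of the capacities.

**Lemma 2.** *$\mathbb E[SC_{opt}]\to\mathcal W(\mu,\vec q)$.*

*Proof.* Split $\mu_n$ according to an optimal assignment. Then (F2), Lemma 1, and Fatou's lemma give $\liminf_n\mathbb E[SC_{opt}]\ge\mathcal W(\mu,\vec q)$.

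Conversely, let $\nu=\sum_j\nu_j\delta_{p_j}$ be admissible. Define loads $n_j$ by $n_1+\dots+n_j=\langle\nu_1+\dots+\nu_j\rangle$. By (1), they respect the capacities. Assigning the agents from left to right with these loads costs $W_1(\mu_n,\sum_j\frac{n_j}n\delta_{p_j})$, whose expectation tends to $W_1(\mu,\nu)$. ∎

**Theorem 2.** *Fix $\mu$ and $\vec q$. Every closest-facility mechanism $f$ that uses $\vec q$, truthful or not, satisfies $\liminf_n\mathbb E[SC_f]\ge\mathcal V(\mu,\vec q)$. Some RRM that uses $\vec q$ has expected cost converging to $\mathcal V(\mu,\vec q)$.*

*Proof.* The lower bound follows from (F2), the second part of Lemma 1, and Fatou's lemma.

Next, take a minimizing sequence of stable sets. Divide the mass of each cell among its facilities in proportion to their capacities. Lemma 1 with $\gamma_n=\mu$ gives a stable set $Y=\{y_1<\dots<y_k\}$ of cost exactly $\mathcal V(\mu,\vec q)$.

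All cells have positive mass, so $\zeta_1,\dots,\zeta_{k-1}$ lie in the interior of the support. We claim that some $y_r$ does too.

- If $k=1$, minimality forces $y_1$ to be the median.
- If $k\ge3$, then $y_2\in(\zeta_1,\zeta_2)$.
- If $k=2$ and neither point is interior, then $\mu$ is concentrated on $(y_1,y_2)$. Moving both points by $\delta$ towards $\zeta_1$ preserves the cells and changes the cost by $-\delta+o(\delta)$, which contradicts minimality.

Consider the RRM with the partition in (2), $\beta_i=F_\mu(\zeta_i)$, and $v=F_\mu(y_r)$. By (F3), $x_t\to y_r$ and $x_{N_i},x_{N_i+1}\to\zeta_i$ in $L^1$ for $0<i<k$. The positions $y_i^{(n)}$ chosen by the mechanism are Lipschitz functions of these order statistics. At the limiting values, the recursion returns $Y$. Hence $y_i^{(n)}\to y_i$ in $L^1$.

Since the RRM is closest-facility,
$$\Big|SC-\int d(x,Y)\,d\mu\Big|\le\max_i|y_i^{(n)}-y_i|+W_1(\mu_n,\mu).$$
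The expectation of the right-hand side tends to zero. ∎

**Example 1.** Let $\mu$ be uniform on $[0,1]$, $\vec q=(0.8,0.4)$, and $\alpha=0$. Here $\mathcal W=0.13$, and Auricchio, Zhang, and Zhang (2023) find that the best ERM has limit ratio about $1.62$. The set $\{0.35,0.85\}$ is stable and costs $0.135$. The best RRM therefore has limit ratio at most $27/26<1.04$.

### 4.2 Two Equal Facilities with No Spare Capacity

For $\vec q=(\frac12,\frac12)$, the agents can do the tuning themselves by voting on the distance between the facilities.

**Mechanism 2 (Median Deviation Mechanism).** Let $n\ge3$, $N=\lceil n/2\rceil$, and $M=\lfloor n/2\rfloor+1$. Sort the reports, and let $D(z)$ be the $M$-th smallest of the numbers $|x_i-z|$. Serve the first $N$ agents at $y_1=x_{N+1}-D(x_{N+1})$ and the others at $y_2=x_N+D(x_N)$.

**Theorem 3.** *Let $\vec q=(\frac12,\frac12)$. Mechanism 2 is closest-facility, anonymous, and truthful. For every prior $\mu$, its expected cost converges to $\mathcal V(\mu,\vec q)$. If $\mu$ is symmetric, its limit ratio is $1$.*

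*Proof.* Since $M>n-N$, we have $D(x_{N+1})\ge x_{N+1}-x_N$, and so $y_1\le y_2$. Since $D$ is 1-Lipschitz, $(y_1+y_2)/2\in[x_N,x_{N+1}]$. The mechanism is thus closest-facility, and hence anonymous.

Fix an agent. Let $z$ be the $N$-th smallest of the other reports, and let $d_1\le\dots\le d_{n-1}$ be their distances from $z$. If her report is among the first $N$, then $x_{N+1}=z$ and she is served at $z-D(z)$. Otherwise, $x_N=z$ and she is served at $z+D(z)$.

When she reports $x'$, the value $D(z)$ is the point of $[d_{M-1},d_M]$ closest to $|x'-z|$. She is therefore always served in the set $z\pm[d_{M-1},d_M]$. A truthful report yields a point of this set closest to her, so the mechanism is truthful.

Let $\zeta$ be the median of $\mu$ and $\rho$ the median of $|X_1-\zeta|$. By (F3) and the Lipschitz property of $D$, the two positions converge in $L^1$ to $\zeta\pm\rho$. As in Theorem 2, the expected cost converges to the cost of this set.

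Every stable two-point set has the form $\{\zeta\pm s\}$. Its cost is $\mathbb E\big||X_1-\zeta|-s\big|$, which is minimized at $s=\rho$. The best one-point set corresponds to $s=0$. So the limit cost is $\mathcal V(\mu,\vec q)$.

If $\mu$ is symmetric, the points $\zeta\pm\rho$ are the medians of its two halves, and by (F1) their cost is $\mathcal W(\mu,\vec q)$. ∎

## 5. The Optimal Guarantee with Augmented Capacities

By Theorem 2, it remains to compare $\mathcal V(\mu,(1+\alpha)\vec q)$ with $\mathcal W(\mu,\vec q)$.

Given an admissible $\nu$, we look for a set $Y$ near the atoms of $\nu$ whose cells satisfy $\mu(V)\le(1+\alpha)\nu(V)$. Each cell can then be served by the facilities that $\nu$ places in it. This condition says that $(1+\alpha)F_\nu-F_\mu$ is non-decreasing along the boundaries of $Y$. On a grid, the boundary between $u$ and $u'$ is indexed by $u+u'$, which leads to the following problem about sequences.

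### 5.1 A Combinatorial Lemma

In this subsection, all intervals are intervals of integers.

**Lemma 3.** *Let $\alpha>0$, and let $(\kappa_s)_{s\in\mathbb Z}$ be real numbers with $\kappa_s\to0$ as $s\to-\infty$. For each $j$ in a finite non-empty set, let $a_j<b_j$ be integers and $\theta_j<\alpha$ a real number such that*
$$\#\{s\le a_j+b_j:\kappa_s>\theta_j\}+\#\{s>a_j+b_j:\kappa_s\le\theta_j\}<b_j-a_j. \tag{4}$$
*Then there are integers $u_1<\dots<u_k$ such that every interval $(a_j,b_j]$ contains one of them, and*
$$0\le\kappa_{u_1+u_2}\le\kappa_{u_2+u_3}\le\dots\le\kappa_{u_{k-1}+u_k}\le\alpha. \tag{5}$$

*Proof.* We give every integer $u$ a successor $\phi(u)$, show that the construction never gets stuck, and then follow the successors.

**The construction.** Set $\kappa_{+\infty}=\alpha$, and set $\phi(u)=+\infty$ for $u>\max_ja_j$. For $u\le\max_ja_j$, in decreasing order, define
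$$C(u)=\min\big(\{\phi(u+1)\}\cup\{b_j:a_j=u\}\big).$$
Let $\phi(u)$ be the largest $y\in(u,C(u)]$ that passes the test
$$\kappa_{u+y}\le\kappa_{y+\phi(y)}. \tag{6}$$
Wherever it is defined, $\phi$ is non-decreasing.

Call $u$ a *reset* if $C(u)<\phi(u+1)$. The integer $\max_ja_j$ is a reset. At every reset we have $u=a_j$ and $C(u)=b_j$ for some $j$.

**The construction never gets stuck.** We prove by downward induction that $\phi(u)$ exists and exceeds the smallest reset $w\ge u$. Write $w=a_j$ with $C(w)=b_j$.

Toward a contradiction, suppose that no $y\in(w,C(u)]$ passes the test for $u$. We have $C(t)=\phi(t+1)$ for $u\le t<w$, and by induction $\phi(t)>w$ for $u<t\le w$. Hence the possibly empty intervals
$$(w,C(u)],\quad(\phi(u+1),C(u+1)],\quad\dots,\quad(\phi(w),C(w)]$$
are consecutive and partition $(a_j,b_j]$. When $u=w$, only the first interval is present.

Label these intervals $u,u+1,\dots,w$, and let $t(y)$ be the label of the one containing $y$. Then $t(y)$ is non-decreasing, and $y$ fails the test for $t(y)$. That is,
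$$\kappa_{t(y)+y}>\kappa_{y+\phi(y)}\qquad\text{for all }y\in(a_j,b_j]. \tag{7}$$

The indices $t(y)+y$ are pairwise distinct, and they are at most $a_j+b_j$. The indices $y+\phi(y)$ are pairwise distinct when finite. They exceed $a_j+b_j$, because $y>a_j$ and, as $w$ is a reset, $\phi(y)\ge\phi(w+1)>b_j$.

By (7), each $y$ satisfies $\kappa_{t(y)+y}>\theta_j$ or $\kappa_{y+\phi(y)}\le\theta_j$. In the latter case the index is finite, since $\kappa_{+\infty}>\theta_j$. Thus the $b_j-a_j$ values of $y$ yield distinct indices counted on the left-hand side of (4). This contradicts (4).

**Following the successors.** Every reset is at least $\min_ja_j$, so $\phi$ is bounded below. Being monotone and integer-valued for small $u$, it equals a constant $u_1$ for all $u\le u_0$, for some $u_0\le\min_ja_j$. Letting $u\to-\infty$ in (6) gives $0\le\kappa_{u_1+\phi(u_1)}$.

Set $u_{i+1}=\phi(u_i)$ until reaching a term $u_k>\max_ja_j$. The tests (6) at $u_1,\dots,u_{k-1}$ give the remaining inequalities in (5).

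Finally, fix $j$ and let $i\ge0$ be the last index with $u_i\le a_j$. Then $a_j<u_{i+1}=\phi(u_i)\le\phi(a_j)\le b_j$. ∎

### 5.2 The Upper Bound

**Lemma 4.** *Let $\nu$ be a finitely supported probability measure, and let $\alpha,\epsilon>0$. There is a finite set $Y$ whose cells satisfy $\mu(V_i)\le(1+\alpha)\nu(V_i)$ and such that*
$$\int d(x,Y)\,d\nu\le\frac1\alpha W_1(\mu,\nu)+\epsilon.$$

*Proof.* Fix $h>0$. For $s\in\mathbb Z$, set
$$z_s=\frac{sh}2,\qquad\kappa_s=(1+\alpha)F_\nu(z_s)-F_\mu(z_s).$$
Clearly $\kappa_s\to0$ as $s\to-\infty$.

For $t\in(0,1)$, let $e(t)$ be the number of $s$ for which exactly one of $\kappa_s$ and $\alpha F_\nu(z_s)$ exceeds $\alpha t$. These two numbers differ by $G(z_s)$, where $G=|F_\nu-F_\mu|$. So each $s$ is counted for a set of $t$ of measure at most $G(z_s)/\alpha$.

The function $G$ has total variation at most $2$. Its Riemann sum of step $h/2$ therefore exceeds its integral by at most $h$. By (F1),
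$$\frac h2\int_0^1e(t)\,dt\le\frac1\alpha\cdot\frac h2\sum_sG(z_s)\le\frac{W_1(\mu,\nu)+h}\alpha. \tag{8}$$

Let $p_1<\dots<p_\ell$ be the atoms of $\nu$, and set $T_0=0$ and $T_j=F_\nu(p_j)$. Choose $t_j$ minimizing $e$ on $(T_{j-1},T_j)$, and put $e_j=e(t_j)$ and $\theta_j=\alpha t_j<\alpha$. By (8), $e_j$ is finite.

Let $s_j$ be the largest $s$ with $z_s<p_j$. Then $F_\nu(z_s)>t_j$ if and only if $s>s_j$. Consequently,
$$e_j=\#\{s\le s_j:\kappa_s>\theta_j\}+\#\{s>s_j:\kappa_s\le\theta_j\}.$$
Choose integers $a_j,b_j$ with $a_j+b_j=s_j$ and $b_j-a_j\in\{e_j+1,e_j+2\}$, as parity requires. Condition (4) holds. Let $u_1<\dots<u_k$ be given by Lemma 3, and set $Y=\{hu_1,\dots,hu_k\}$.

The finite boundaries of $Y$ are the points $z_{u_i+u_{i+1}}$. The function $(1+\alpha)F_\nu-F_\mu$ tends to $0$ at $-\infty$ and to $\alpha$ at $+\infty$. Hence (5) says exactly that $(1+\alpha)\nu(V_i)-\mu(V_i)\ge0$ for every cell.

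For each $j$, some $u_i$ lies in $(a_j,b_j]$. Therefore
$$d(p_j,Y)\le|p_j-z_{s_j}|+\frac h2(b_j-a_j)\le\frac h2(e_j+3).$$
By the choice of $t_j$, we have $\sum_j(T_j-T_{j-1})e_j\le\int_0^1e(t)\,dt$. So (8) gives
$$\int d(x,Y)\,d\nu\le\frac{W_1(\mu,\nu)+h}\alpha+\frac{3h}2.$$
Taking $h$ small concludes the proof. ∎

**Theorem 4.** *For every $m$, p.c.v. $\vec q$, prior $\mu$, and $\alpha>0$,*
$$\mathcal V\big(\mu,(1+\alpha)\vec q\big)\le\Big(1+\frac1\alpha\Big)\mathcal W(\mu,\vec q).$$
*Consequently, some $\alpha$-augmented RRM $f$ satisfies $\lim_nB^{(n)}(f)\le1+1/\alpha$.*

*Proof.* Let $\nu=\sum_{j\in[m]}\nu_j\delta_{p_j}$ be admissible, and take $Y$ from Lemma 4. With $P_i=\{j:p_j\in V_i\}$,
$$\mu(V_i)\le(1+\alpha)\nu(V_i)\le\sum_{j\in P_i}(1+\alpha)q_j.$$
Since $d(\cdot,Y)$ is 1-Lipschitz,
$$\int d(x,Y)\,d\mu\le W_1(\mu,\nu)+\int d(x,Y)\,d\nu\le\Big(1+\frac1\alpha\Big)W_1(\mu,\nu)+\epsilon.$$
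Deleting null cells gives a set of the same cost that is stable for $(\mu,(1+\alpha)\vec q)$. Taking the infimum over $\nu$ and $\epsilon$ proves the inequality. The last claim follows from Lemma 2 and from Theorem 2 applied to $(1+\alpha)\vec q$. ∎

### 5.3 The Lower Bound

Given a finitely supported probability measure $\mu^0$, let $\mu^\sigma$ be its convolution with $\mathcal N(0,\sigma^2)$. This prior meets our assumptions. As $\sigma\to0$, we have $W_1(\mu^\sigma,\mu^0)\to0$. The quantiles of $\mu^\sigma$ also converge to those of $\mu^0$ at every level where the latter are continuous.

**Theorem 5.** *Let $m\ge2$, $\alpha\ge0$, and $R<1+1/\alpha$, where $1/0=+\infty$. There are a p.c.v. $\vec q$ and a prior $\mu$ with the following property. Every $\alpha$-augmented, order-preserving, Bayesian truthful mechanism $f$, possibly randomized, has $\liminf_nB^{(n)}(f)\ge R$.*

*Proof.* **The instance.** Take $m-1$ equal small facilities with total percentage capacity $\frac1{4(1+\alpha)}$, and one large facility that brings the total to $1$. After augmentation, the small facilities hold at most $n/4+m$ agents.

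Fix $\eta\in(0,1/12)$, and let
$$\mu^0=\Big(\frac14+3\eta\Big)\delta_0+\Big(\frac34-3\eta\Big)\delta_1.$$
Let $\mu=\mu^\sigma$, with $\sigma$ so small that $W_1(\mu,\mu^0)\le\eta$ and
$$A_0:=F_\mu^{-1}\big([\tfrac14+\eta,\tfrac14+2\eta]\big)\subset[-\eta,\eta],\qquad A_1:=F_\mu^{-1}\big([\tfrac34-2\eta,\tfrac34-\eta]\big)\subset[1-\eta,1+\eta].$$
Placing the small facilities at $0$ and the large one at $1$ shows that
$$\mathcal W(\mu,\vec q)\le\frac\alpha{4(1+\alpha)}+4\eta. \tag{9}$$

**The cost of the mechanism.** Let $U_n(x)$ be the expected cost of a truthful agent at $x$, averaged over the $n$ identities. Then $\mathbb E[SC_f]=\int U_n\,d\mu$. An agent at $x$ may report $x'$, so Bayesian truthfulness gives $U_n(x)\le U_n(x')+|x-x'|$. Thus $U_n$ is either identically infinite, in which case there is nothing to prove for that $n$, or 1-Lipschitz.

With probability tending to one, more than $n/4+m$ agents lie strictly to the left of $A_0$, and more than $n/4+m$ lie strictly to the right of $A_1$. The large facility then serves an agent of each group. By order preservation, all the agents in $A_0\cup A_1$ are served at its position.

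On this event, any pair made of one agent in $A_0$ and one in $A_1$ has total cost at least $1-2\eta$. Both sets have mass $\eta$, so the law of large numbers gives
$$\eta(1-2\eta)-o(1)\le\int_{A_0\cup A_1}U_n\,d\mu\le\eta\big(U_n(0)+U_n(1)+2\eta\big).$$
Hence $U_n(0)+U_n(1)\ge1-4\eta-o(1)$. Both atoms of $\mu^0$ have mass at least $1/4$, so by (F1),
$$\mathbb E[SC_f]\ge\int U_n\,d\mu^0-\eta\ge\frac14-2\eta-o(1).$$

**The ratio.** By (9) and Lemma 2,
$$\liminf_nB^{(n)}(f)\ge\frac{1-8\eta}{\frac\alpha{1+\alpha}+16\eta}.$$
As $\eta\to0$, the right-hand side tends to $1+1/\alpha$. ∎

RRMs are order-preserving and truthful, and by Theorem 2 no closest-facility mechanism beats the best RRM. Theorems 4 and 5 therefore give the exact trade-off.

**Corollary 1.** *For every $m\ge2$ and $\alpha>0$,*
$$\sup_{\mu,\vec q}\ \inf_f\ \liminf_{n\to\infty}B^{(n)}(f)=1+\frac1\alpha,$$
*where $f$ ranges over any one of the following classes of $\alpha$-augmented mechanisms:*

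1. *the RRMs;*
2. *all closest-facility mechanisms, truthful or not;*
3. *all order-preserving Bayesian truthful mechanisms, possibly randomized.*

### 5.4 The Extended Ranking Mechanisms with Augmented Capacities

Lastly, we show that augmentation does not give the ERMs a finite guarantee, however they are tuned.

**Theorem 6.** *Let $R>0$. In each of the following cases there are $\vec q$ and $\mu$ such that every feasible $\alpha$-augmented ERM $f$ has $\liminf_nB^{(n)}(f)\ge R$:*

1. *$m=2$ and $\alpha\ge0$ is arbitrary;*
2. *$m\ge3$ and $0\le\alpha<1-2/m$, with $\vec q=(1/m,\dots,1/m)$.*

*Proof.* For $\tau\in(0,1)$, facts (F1)–(F3) give the following lower bounds on $\liminf_n\mathbb E[SC_f]$.

- **(a)** If all percentiles are at most $\tau$, the bound is $\int(x-F_\mu^{-1}(\tau))^+d\mu$.
- **(b)** If all percentiles are at least $\tau$, the bound is $\int(F_\mu^{-1}(\tau)-x)^+d\mu$.
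- **(c)** If there is only one percentile, the bound is $\min_y\int|x-y|\,d\mu$.

**Case 1.** Let $g=1+\alpha$, take $q>0$ with $(1+g)q<1/2$, and set
$$\vec q=(1-q,q),\qquad\mu^0=q\,\delta_{-1/q}+gq\,\delta_{-1}+(1-q-gq)\,\delta_0.$$
Let $\mu=\mu^\sigma$. Placing the small facility at $-1/q$ and the large one at $0$ gives $\mathcal W(\mu,\vec q)\le gq+o(1)$ as $\sigma\to0$.

Apply (3) to the small facility. A feasible ERM has all its percentiles at most $gq$, or all at least $1-gq$, or only one percentile.

As $\sigma\to0$, we have $\limsup F_\mu^{-1}(gq)\le-1$ and $F_\mu^{-1}(1-gq)\to0$. The median of $\mu^0$ is $0$. So the bounds (a), (b), and (c) are at least $\frac12-o(1)$, $1-o(1)$, and $1-o(1)$, respectively. For small $\sigma$, every feasible ERM thus has $\liminf_nB^{(n)}(f)\ge1/(3gq)$. This exceeds $R$ when $q$ is small.

**Case 2.** Let $\mu^0$ be uniform on $\{1,\dots,m\}$ and $\mu=\mu^\sigma$. Then $\mathcal W(\mu,\vec q)\to0$ as $\sigma\to0$.

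Set $\tau=(1-\alpha)/2>1/m$. The percentiles of a feasible ERM differ by at most $\alpha$, so they are all at least $\tau$ or all at most $1-\tau$. By (b) or (a), one of the two extreme clusters contributes at least $1/m-o(1)$ to the limit cost. The ratio therefore exceeds $R$ when $\sigma$ is small. ∎

## 6. Conclusion and Future Works

We determined the best limit guarantee of order-preserving truthful mechanisms for the Social Cost of the $m$-CFLP on the line with a known prior. With capacities multiplied by $1+\alpha$, it is exactly $1+1/\alpha$ for every $m\ge2$. It is attained by a deterministic, anonymous mechanism that sends every agent to a closest facility, whereas ERMs have no finite guarantee. We also identified the lowest limit cost of closest-facility mechanisms on each instance.

We do not determine the trade-off for mechanisms that may violate the order of the agents, or for the $l_p$ and Maximum Costs. Moreover, the proof of Lemma 3 relies on the order of the line. It would be interesting to know whether Lemma 4 holds in higher dimensions with a constant independent of the number of facilities.
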